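\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\Rn}{\mathcal R_n}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Least squares with and without identifiability in a semi-parametric model for ice accumulation rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the limit of the least squares estimator in the model of Srivastava and Sengupta, which links ice accumulation to temperature through a scalar coefficient and a monotone thinning function. Their strong consistency theorem assumes that the limiting criterion has a unique minimum. Over the class of monotone functions, this fails whenever the slope of the thinning curve is bounded away from zero. We remove that assumption, together with compactness of the class, continuity of the thinning function and a summability condition on the sampling interval. The estimator converges almost surely to the set of observationally equivalent coefficients that maximize the integral of the $2/3$ power of the slope of the implied log-thinning curve. This gives an explicit criterion for consistency. When the maximizer is unique, interior and non-degenerate, we prove under mild smoothness that the estimator is asymptotically normal at rate $N^{1/6}$, where $N$ is the effective sample size. When flat stretches of the curve identify the coefficient, we obtain the limit law at rate $N^{1/2}$.
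\end{abstract}

\section{Introduction}\label{s1}
How much faster does ice accumulate in Antarctica when the climate is warmer? Deep ice cores record both temperature and accumulation over many glacial cycles, but older layers have been thinned by an unknown amount. \citet{SS} modeled the apparent accumulation rate as the product of a linear function of temperature and an unspecified decreasing function of age. They estimated an increase of about six percent per degree Celsius, and \citet{SSG} extended the empirical analysis to three sites.

The main theoretical support for these estimates is Theorem~2 of \citet{SS}. It states that the least squares estimator over a compact class of thinning functions is strongly consistent, provided the limit of the criterion has a unique minimum. No rate or limit distribution is given. Moreover, temperature and age are both functions of depth. A small change in the temperature coefficient can therefore often be absorbed by the thinning function without destroying its monotonicity, and the limiting criterion is then minimized along a whole interval of coefficients.

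The theory of partly linear isotonic regression does not cover this situation. The root-$n$ results of \citet{Huang} and \citet{Cheng} require the covariate to vary when the argument of the monotone function is held fixed. So do the results on additive monotone models of \citet{MY} and \citet{Ren}. General theory for non-identified models \citep{Redner,CHT} concerns convergence to the set of equivalent parameters, and does not say which point of that set is chosen.

In this article, we show that least squares makes a deterministic choice. An isotonic fit absorbs part of the noise, and the amount absorbed depends on the shape of the underlying curve. Among equivalent parameters, the estimator selects those whose curve absorbs the most. The effect of overfitting on the residual sum of squares was studied by \citet{MW}, and the integral of the $2/3$ power of the slope is familiar from the squared error of isotonic estimators \citep{Durot}. Our proofs express the derivative of the profile criterion through the gap between a cumulative sum and its least concave majorant. For a single smooth, strictly monotone curve, central limit theorems for integrals of this gap are due to \citet{DT}, \citet{KL} and \citet{LM}, and we borrow their method of rescaling and localization. Here the gap has to be controlled along a family of curves that may have jumps, singular parts and vanishing slopes, and that may cease to be monotone at the ends of the identified interval. To our knowledge, the selection rule and the limit laws of the coefficient are new.

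Section~\ref{s2} describes the model and the estimators. Section~\ref{s3} contains the almost sure results, of which Theorem~\ref{thm2} is the main one. Limit distributions are given in Section~\ref{s4} and examples in Section~\ref{s5}. Section~\ref{s6} discusses implications and limitations. All proofs are in the supplementary material that follows.

\section{The model and the method}\label{s2}
We rescale depth to $[0,1]$ and put $t_i=i/n$. Let $y_i$, $x_i$ and $z_i$ be the logarithm of the apparent accumulation rate, the temperature and the age at depth $t_i$. The model of \citet{SS} is
\begin{equation}\label{model}
y_i=\log(1+\gamma_0x_i)+\log g_0(z_i)+\varepsilon_i,\qquad i=1,\ldots,n.
\end{equation}
Here $g_0$ is positive and non-increasing on $[0,A]$, $|x_i|\le x^{(M)}$, and $\gamma_0$ lies in $\Gamma=[-(1-\lambda)/x^{(M)},(1-\lambda)/x^{(M)}]$ for some $\lambda\in(0,1)$. Thus $\lambda\le1+\gamma x_i\le2$ for $\gamma\in\Gamma$. The profile least squares criterion is
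\begin{equation}\label{profile}
R_n(\gamma)=\min_{\mu_1\ge\cdots\ge\mu_n}\frac1n\sum_{i=1}^n\bigl(y_i-\log(1+\gamma x_i)-\mu_i\bigr)^2 .
\end{equation}
The minimum is over all non-increasing sequences, as in the pool-adjacent-violators step of their algorithm. Let $\hat\gamma_n$ be any measurable minimizer of $R_n$ over $\Gamma$, and let $\hat m_n$ be the corresponding sequence $(\mu_i)$. We identify a sequence with the step function taking its $i$th value on $(t_{i-1},t_i]$.

For a kernel $K$ and a bandwidth $h$, their smoothed estimators are
\begin{align*}
\tilde m_n(t_i)&=\frac{\sum_jK((z_i-z_j)/h)\,\hat m_n(t_j)}{\sum_jK((z_i-z_j)/h)},\\
\tilde\gamma_n&=\mathop{\arg\min}_{\gamma\in\Gamma}\sum_{i=1}^n\bigl(y_i-\tilde m_n(t_i)-\log(1+\gamma x_i)\bigr)^2 .
\end{align*}

\section{Strong convergence of estimators}\label{s3}
The following three assumptions are in force throughout the paper.

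\begin{assumption}\label{Aage}
$z_i=z(t_i)$ for a strictly increasing function $z:[0,1]\to[0,A]$.
\end{assumption}

\begin{assumption}\label{Atemp}
$x_i=x(t_i)$ for a non-constant Lipschitz function $x$ with $|x|\le x^{(M)}$.
\end{assumption}

\begin{assumption}\label{Aerror}
$\varepsilon_i=\varepsilon(i\rho_n)$, where $\varepsilon$ is a stationary Ornstein--Uhlenbeck process with mean zero and covariance function $\frac{\sigma^2}{2\beta}e^{-\beta|u|}$, with $\beta,\sigma>0$. Further, $0<\rho_n\le1$ and $N=n\rho_n\to\infty$.
\end{assumption}

\citet{SS} assume in addition that $z$ is Lipschitz, $g_0$ is continuous, $\rho_n\to0$, and $\sum_ne^{-cn\rho_n}<\infty$ for every $c>0$. Define the noise level $\tau=\tau_n>0$ by
\[
\tau^2=\frac{\sigma^2}{2\beta n}\,\frac{1+e^{-\beta\rho_n}}{1-e^{-\beta\rho_n}}.
\]
It is of exact order $N^{-1/2}$, and $\tau\sim\sigma/(\beta\sqrt N)$ if $\rho_n\to0$.

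Write $m=\log g_0\circ z$ and
\[
f_\gamma=\log(1+\gamma x),\quad v_\gamma=\frac{x}{1+\gamma x},\quad a_\gamma=\frac{x'}{(1+\gamma x)^2},\quad m_\gamma=m+f_{\gamma_0}-f_\gamma .
\]
Then $v_\gamma=\partial f_\gamma/\partial\gamma$ and $a_\gamma=v_\gamma'$. The pair $(\gamma,m_\gamma)$ gives the same regression function as $(\gamma_0,m)$. The function $m_\gamma$ is differentiable almost everywhere, with downward slope
\begin{equation}\label{slope}
s_\gamma=-m_\gamma'=-m'+\int_{\gamma_0}^{\gamma}a_\eta\,d\eta=-m'+\frac{(\gamma-\gamma_0)x'}{(1+\gamma x)(1+\gamma_0x)} .
\end{equation}
The limiting criterion of \citet{SS} is $Q(\gamma,g)=\int_0^1(m_\gamma-\log g\circ z)^2$. It vanishes at some non-increasing $g$ for every $\gamma$ in the \emph{identified set}
\[
I=\{\gamma\in\Gamma:\ m_\gamma\text{ is non-increasing}\}.
\]
On this set we define
\begin{equation}\label{J}
J(\gamma)=\int_0^1s_\gamma(t)^{2/3}\,dt,\qquad I_*=\mathop{\arg\max}_{\gamma\in I}J(\gamma).
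\end{equation}
An integrand containing a factor $x'$ or $a_\gamma$ is taken to be zero where $x'=0$.

\begin{prop}\label{prop1}
\begin{enumerate}[(i)]
\item $I$ is a closed interval $[\gamma_-,\gamma_+]$ containing $\gamma_0$. For $\gamma\notin I$, $m_\gamma$ is not almost everywhere equal to a non-increasing function. If $\gamma_0$ is interior to $\Gamma$, then it is interior to $I$ if and only if $-m'\ge c|x'|$ almost everywhere for some $c>0$.
\item $J$ is continuous on $I$ and twice continuously differentiable in its interior, with
\[
J'(\gamma)=\frac23\int s_\gamma^{-1/3}a_\gamma,\qquad J''(\gamma)=-\frac29\int s_\gamma^{-4/3}a_\gamma^2-\frac43\int s_\gamma^{-1/3}a_\gamma v_\gamma .
\]
\item $J''<0$ in the interior of $I$, and $I_*$ is a single point, provided that
\begin{equation}\label{osc}
\Bigl(\int|a_\gamma|^{2/3}\Bigr)^{3/2}>6\,\|v_\gamma\|_\infty\,[m_\gamma(0)-m_\gamma(1)]\quad\text{for all }\gamma\in I.
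\end{equation}
\end{enumerate}
\end{prop}

Since $Q$ does not distinguish between the points of $I$, we examine $R_n$ on a finer scale. For a continuous function $F$ on an interval $U$, let $\D_UF$ be the least concave majorant of $F$ on $U$ minus $F$. Let $W$ be a standard two-sided Wiener process, let $\zeta$ be the result of applying $\D_{\mathbb R}$ to $u\mapsto W(u)-u^2/2$, and put
\[
\kappa_1=E\zeta(0),\qquad\kappa_2=\int_{-\infty}^{\infty}\Cov(\zeta(0),\zeta(u))\,du .
\]
These universal constants are finite and positive (Lemma~\ref{lem:zeta}). Define
\[
L_n(\gamma)=\tau^{-4/3}[R_n(\gamma)-R_n(\gamma_0)],\qquad L(\gamma)=3\kappa_1[J(\gamma_0)-J(\gamma)].
\]

\begin{theorem}\label{thm1}
Under Assumptions~\ref{Aage}--\ref{Aerror}, the following hold with probability 1.
\begin{enumerate}[(i)]
\item $L_n\to L$ uniformly on $I$.
\item $L_n\to\infty$ uniformly on every compact subset of $\Gamma\setminus I$.
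\item If $\gamma_-<\gamma_+$, there are constants $C,\delta_0>0$ such that
\[
L_n(\gamma)\ge L(\gamma_\pm)-C|\gamma-\gamma_\pm|^{2/3}-o(1)
\]
uniformly over $\gamma\in\Gamma\setminus I$ with $|\gamma-\gamma_\pm|\le\delta_0$.
\end{enumerate}
\end{theorem}

The main result follows from this. It needs no uniqueness assumption and no smoothness of $g_0$. We write $\|\cdot\|$ for the norm of $L^2[0,1]$.

\begin{theorem}\label{thm2}
Under Assumptions~\ref{Aage}--\ref{Aerror}, the following hold with probability 1.
\begin{enumerate}[(i)]
\item $\dist(\hat\gamma_n,I_*)\to0$.
\item $\|\hat m_n-m_{\hat\gamma_n}\|\to0$. The same holds for any sequence of coefficients in $\Gamma$ and non-increasing fits whose sums of squares do not exceed those of the true parameter.
\item If $I_*=\{\gamma_*\}$, then $\hat\gamma_n\to\gamma_*$ and $\|\hat m_n-m_{\gamma_*}\|\to0$. If $m$ is also continuous, then $\hat m_n\to m_{\gamma_*}$ uniformly on compact subsets of $(0,1)$.
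\end{enumerate}
\end{theorem}

Part (ii) contains Theorem~2 of \citet{SS}, without their summability condition. Indeed, for the minimizer over a compact class of positive, continuous, non-increasing functions containing $g_0$, it shows that every limit point $(\gamma,g)$ satisfies $Q(\gamma,g)=0$. Part (i) and Proposition~\ref{prop1} give the following criterion.

\begin{cor}\label{cor1}
If $I_*=\{\gamma_0\}$, then $\hat\gamma_n$ is strongly consistent, whether or not $Q$ has a unique minimum. If $\gamma_0\notin I_*$, then $\liminf|\hat\gamma_n-\gamma_0|>0$ almost surely. In particular, when $\gamma_0$ is interior to $I$, the condition
\begin{equation}\label{balance}
\int_0^1\frac{x'(t)}{(1+\gamma_0x(t))^2\,|m'(t)|^{1/3}}\,dt=0
\end{equation}
is necessary for consistency. Under \eqref{osc}, it is necessary and sufficient.
\end{cor}

For the smoothed estimators we need a condition on the kernel.

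\begin{assumption}\label{Kern}
$K$ is continuous on $\mathbb R$, positive on $(-1,1)$ and zero elsewhere.
\end{assumption}

\begin{theorem}\label{thm3}
Let $g_0$ and $z$ be continuous and $I_*=\{\gamma_*\}$. Under Assumptions~\ref{Aage}--\ref{Kern}, if $h\to0$ as $n\to\infty$, the following hold with probability 1.
\begin{enumerate}[(i)]
\item $\tilde m_n\to m_{\gamma_*}$ in $L^2[0,1]$ and uniformly on compact subsets of $(0,1)$.
\item $\tilde\gamma_n\to\gamma_*$.
\end{enumerate}
\end{theorem}

\section{Rates of convergence and limit distributions}\label{s4}
We first consider a thinning curve that decreases at every depth.

\begin{assumption}\label{Asmooth}
The function $m$ is Lipschitz, $-m'$ is essentially bounded away from zero, and for some $\alpha\in(1/2,1]$ and $C<\infty$,
\[
\int_0^{1-u}\bigl(|m'(t+u)-m'(t)|+|x'(t+u)-x'(t)|\bigr)\,dt\le Cu^\alpha,\qquad0<u<1 .
\]
\end{assumption}

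The last condition holds if $m'$ and $x'$ are H\"older continuous of order $\alpha$ or have bounded variation. In particular, it allows linearly interpolated ages and temperatures.

\begin{theorem}\label{thm4}
Let Assumptions~\ref{Aage}--\ref{Aerror} and~\ref{Asmooth} hold. Suppose $I_*=\{\gamma_*\}$, $\gamma_*$ is interior to $I$, and $J''(\gamma_*)<0$. Then
\[
\tau^{-1/3}\bigl(\hat\gamma_n-\gamma_*,\ \hat m_n-m_{\gamma_*}\bigr)\to(Z,\,-Zv_{\gamma_*})
\]
in distribution in $\mathbb R\times L^2[0,1]$, where $Z$ is normal with mean zero and variance
\[
\frac{4\kappa_2}{9\kappa_1^2\,J''(\gamma_*)^2}\int_0^1s_{\gamma_*}^{-4/3}a_{\gamma_*}^2\ >0 .
\]
\end{theorem}

Thus the exact rate is $N^{1/6}$, for the curve as well as the coefficient. A much faster rate obtains if the thinning curve has flat stretches on which the temperature moves in both directions. Let $U_1,U_2,\ldots$ be the closures of the maximal open intervals on which $m$ is constant. With $V(t)=\int_0^tv_{\gamma_0}$, define
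\[
\Psi(b)=\sum_j\int_{U_j}\D_{U_j}(W-bV)(t)\,a_{\gamma_0}(t)\,dt,\qquad b\in\mathbb R .
\]

\begin{theorem}\label{thm5}
Let Assumptions~\ref{Aage}--\ref{Aerror} hold and let $\gamma_0$ be interior to $\Gamma$. Suppose $x$ fails to be non-decreasing on some $U_j$, and fails to be non-increasing on some (possibly the same) $U_j$. Then $I=\{\gamma_0\}$, the function $\Psi$ almost surely has a unique zero $b_*$, and
\[
\tau^{-1}(\hat\gamma_n-\gamma_0)\to b_*\quad\text{in distribution.}
\]
\end{theorem}

\section{Examples}\label{s5}
In this section $\gamma_0$ is interior to $\Gamma$.

\subsection{Consistency without a unique minimum}
Let $m(t)=-ct$ with $c>0$, let $x(0)=x(1)$, and let $x'$ have bounded variation. Then $\gamma_0$ is interior to $I$, so $Q$ has a continuum of minima. For every $\gamma\in I$ we have $\int s_\gamma=c$. By Jensen's inequality, $J(\gamma)\le c^{2/3}$, with equality only if $s_\gamma=c$ almost everywhere, that is, only if $\gamma=\gamma_0$. Hence $\hat\gamma_n$ is strongly consistent. Since $\int a_{\gamma_0}v_{\gamma_0}=0$, Theorem~\ref{thm4} applies, with limiting variance $9\kappa_2c^{4/3}/(\kappa_1^2\int a_{\gamma_0}^2)$.

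\subsection{Generic inconsistency}
Fix $x$ and $\gamma_0$, and consider all $m\in C^1[0,1]$ with $m'<0$. For each of them $\gamma_0$ is interior to $I$, and \eqref{balance} is a non-trivial linear equation in the positive continuous function $|m'|^{-1/3}$. Therefore $\hat\gamma_n$ is inconsistent on an open dense subset of this class.

\subsection{Many temperature cycles}\label{s5.3}
Let $m\in C^2[0,1]$ with $m'<0$. Let $x(t)=X(qt)$, where $X$ is a fixed non-constant Lipschitz function of period 1 and $q$ is a large integer. By \eqref{slope}, both $\gamma_+-\gamma_0$ and $\gamma_0-\gamma_-$ are of order $1/q$. The left side of \eqref{osc} is of order $q$ and the right side is bounded, so $I_*=\{\gamma_*\}$. For small $c>0$ and $|\gamma-\gamma_0|\le c/q$, the slope $s_\gamma$ is bounded away from zero and infinity, and so $-J''(\gamma)$ is of order $q^2$. Integration by parts gives $J'(\gamma_0)=\frac23\int|m'|^{-1/3}dv_{\gamma_0}=O(1)$. Hence $\gamma_*-\gamma_0=O(q^{-2})$, which is much smaller than the length of $I$.

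\section{Discussion}\label{s6}
The simulations of \citet{SS} use $g_0(z)=25e^{-z/150}+1$ with linearly interpolated ages and temperatures. There $-m'$ is bounded away from zero, so the coefficient is not identified over the monotone class. This is compatible with the small biases they report. Section~\ref{s5.3} shows that a rapidly oscillating temperature makes $I$ short and the asymptotic bias smaller still. We have not reanalyzed the ice core data.

All points of $I$ yield the same law of the data. By Fubini's theorem, an interval with 95\% coverage throughout the model has expected length at least $0.95(\gamma_+-\gamma_-)$, for every $n$. An interval that measures only the sampling variation of $\hat\gamma_n$ should therefore be read as a statement about $\gamma_*$.

Theorem~\ref{thm2} covers every monotone $g_0$, but it does not choose between tied maximizers of $J$. The two limit laws are not exhaustive. They leave open the case of a maximizer at an end of a non-degenerate $I$, and that of identification through isolated zeros of $m'$. We do not treat the bootstrap, or iterations stopped before they reach a global minimum.

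\section*{Supplementary material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs of the theorems}\label{s.s1}
The letters $c,C$ denote positive constants not depending on $n$, and we take $N$ large. We write $\|Y\|_p=(E|Y|^p)^{1/p}$ for $1\le p<\infty$, and $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$. Put $\ell=\tau^{2/3}$, which is of order $N^{-1/3}$.

Let $\M$ be the closed convex cone of non-increasing functions in $L^2[0,1]$. For a function $\theta$, let $\theta^{(n)}$ be the step function with values $\theta(t_i)$. Let $e_n$ be the step function with values $\varepsilon_i$, and set
\[
\Rn(\theta)=\dist^2(\theta^{(n)}+e_n,\M),\qquad G_n(\theta)=\|e_n\|^2-\Rn(\theta).
\]
Averaging over cells preserves monotonicity, so the projection of a step function on $\M$ is a step function. Hence $R_n(\gamma)=\Rn(m_\gamma)$. The functional $\Rn$ is convex and continuously differentiable. All functions $\theta$ below have supremum norm and total variation bounded by a fixed constant, so $\|\theta^{(n)}-\theta\|\le Cn^{-1/2}$. We write $\Theta$, $M_\gamma$ and $\mathsf C_n$ for the primitives of $\theta$, $m_\gamma$ and $e_n$ that vanish at 0. With the Wiener process $B=B_n$ of Lemma~\ref{lem:coupling}, put
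\[
\Xi_n=1+\sup_{0\le u\le N}|\varepsilon(u)|,\qquad T_n=\Xi_n\|\mathsf C_n\|_\infty,\qquad\eta_n=\|\mathsf C_n-\tau B\|_\infty+\Xi_n/N .
\]

We abbreviate $\D_{[0,1]}$ to $\D$. The gap has the representation
\begin{equation}\label{dual}
\D_UF(t)=\inf_{b\in\mathbb R}\ \sup_{u\in U}\,[F(u)-F(t)-b(u-t)].
\end{equation}
It is positively homogeneous in $F$, is unchanged by adding an affine function, and satisfies
\begin{equation}\label{lip}
|\D_UF_1-\D_UF_2|\le2\sup_U|F_1-F_2| .
\end{equation}
We use the classical fact that the projection of a bounded function on $\M$ is the derivative of the least concave majorant of its primitive \citep[see][]{RWD}.

For $t\in[0,1]$, let $W_t(u)=\ell^{-1/2}[B(t+\ell u)-B(t)]$, which is a standard two-sided Wiener process. Since $\tau\ell^{1/2}=\ell^2$,
\begin{equation}\label{rescale}
\ell^{-2}\D(\Theta+\tau B)(t)=\D_{[-t/\ell,(1-t)/\ell]}(W_t+P_{\theta,t})(0),
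\end{equation}
where $P_{\theta,t}(u)=\ell^{-2}\int_t^{t+\ell u}[\theta(y)-\theta(t)]\,dy$. Finally, we call $\theta$ \emph{$r$-steep} if $\theta-m$ is Lipschitz and $-\theta'\ge r|x'|$ almost everywhere.

\begin{proof}[Proof of Proposition~\ref{prop1}]
{\it Part (i)}: Since $m$ is non-increasing, every $\theta$ for which $\theta-m$ is Lipschitz satisfies
\begin{equation}\label{drop}
\theta(u)-\theta(t)\ge\int_u^t(-\theta'),\qquad u<t .
\end{equation}
So $\gamma\in I$ if and only if $s_\gamma\ge0$ almost everywhere. The latter also holds if $m_\gamma$ agrees almost everywhere with a non-increasing function. By \eqref{slope}, $s_\gamma(t)$ is continuous and monotone in $\gamma$, so $I$ is a closed interval.

The function $a_\gamma$ has the sign of $x'$, and $|x'|/4\le|a_\gamma|\le|x'|/\lambda^2$. Comparing $s_\gamma$ with $s_{\gamma_-}\ge0$ and $s_{\gamma_+}\ge0$, we get for $\gamma\in I$
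\begin{equation}\label{steep}
s_\gamma\ge\tfrac14(\gamma-\gamma_-)|x'|\ \text{ where }x'>0,\qquad s_\gamma\ge\tfrac14(\gamma_+-\gamma)|x'|\ \text{ where }x'<0 .
\end{equation}
Thus $m_\gamma$ is $d(\gamma)$-steep, where $d(\gamma)=\frac14\min(\gamma-\gamma_-,\gamma_+-\gamma)$. This proves necessity in the last assertion. Sufficiency follows from $s_\gamma\ge(c-|\gamma-\gamma_0|/\lambda^2)|x'|$.

{\it Part (ii)}: Continuity follows from $0\le s_\gamma\le|m'|+C$. By \eqref{steep}, both $s_\gamma^{-1/3}|a_\gamma|$ and $s_\gamma^{-4/3}a_\gamma^2$ are bounded, locally uniformly in the interior of $I$. So we may differentiate under the integral, using $\partial a_\gamma/\partial\gamma=-2a_\gamma v_\gamma$.

{\it Part (iii)}: Let $\mathsf A=\int s_\gamma^{-4/3}a_\gamma^2$. By the Cauchy--Schwarz inequality, $J''\le-\frac29\mathsf A+\frac43\|v_\gamma\|_\infty(\mathsf AJ)^{1/2}$. This is negative if $\mathsf A^{1/2}J>6\|v_\gamma\|_\infty J^{3/2}$. H\"older's inequality gives $\mathsf A^{1/2}J\ge(\int|a_\gamma|^{2/3})^{3/2}$ and $J^{3/2}\le\int s_\gamma\le m_\gamma(0)-m_\gamma(1)$. So \eqref{osc} suffices.
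\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
We use Lemmas~\ref{lem:coupling}--\ref{lem:zeta} given below. Along with the theorem we prove that
\begin{equation}\label{Tn}
T_n\to0\quad\text{almost surely.}
\end{equation}
If $I$ is a single point, Part (i) is trivial and Steps 1 and 2 are not needed.

{\it Step 1: the mean on $I$.} Lemma~\ref{lem:fit}(iii), with $\phi=-v_\gamma$, gives
\begin{equation}\label{score}
\sup_{\gamma\in\Gamma}\Bigl|R_n'(\gamma)+2\int_0^1\D(M_\gamma+\tau B)\,a_\gamma\Bigr|\le C\eta_n .
\end{equation}
Let $w$ be as in Lemma~\ref{lem:dom}. Fix $\gamma$ in the interior of $I$, and $t\in(0,1)$ at which $w(t)>0$ and $m_\gamma$ is differentiable. Then $P_{m_\gamma,t}(u)\to-s_\gamma(t)u^2/2$ locally uniformly, and $P_{m_\gamma,t}(u)\le-d(\gamma)w(t)u^2/2$. Apply Lemma~\ref{lem:loc} to this drift and to its limit, and use \eqref{lip} on $[-H,H]$. Letting $n\to\infty$ and then $H\to\infty$, we obtain from \eqref{rescale} and Lemma~\ref{lem:zeta}(i) that
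\[
\ell^{-2}E\,\D(M_\gamma+\tau B)(t)\to\kappa_1s_\gamma(t)^{-1/3}.
\]
By Lemma~\ref{lem:dom}, this covers almost every $t$ with $x'(t)\ne0$. The left side times $|a_\gamma(t)|$ is at most $Cd(\gamma)^{-1/3}w(t)^{-1/3}|x'(t)|$, which is integrable over $I\times[0,1]$. Also $E\eta_n=o(\ell^2)$. By dominated convergence and \eqref{score}, $\ell^{-2}ER_n'\to-3\kappa_1J'$ in $L^1(I)$. Hence
\begin{equation}\label{mean}
\sup_I|EL_n-L|\to0 .
\end{equation}

{\it Step 2: reflection at the ends of $I$.} Let $\delta_0=\lambda^2(\gamma_+-\gamma_-)/5$, and let $\gamma=\gamma_++\delta\in\Gamma$ with $0<\delta\le\delta_0$. The other end is symmetric. For $0\le u\le1$ put
\[
\theta_{\gamma,u}=m_{\gamma_+}-u(m_\gamma-m_{\gamma_+}),\qquad\text{so that}\qquad-\theta_{\gamma,u}'=s_{\gamma_+}-u\int_{\gamma_+}^\gamma a_\eta\,d\eta .
\]
Where $x'\le0$, this slope is at least $u\delta|x'|/4$. Where $x'>0$, \eqref{steep} shows that it is at least $[(\gamma_+-\gamma_-)/4-\delta/\lambda^2]x'\ge\delta x'/4$. So $\theta_{\gamma,u}$ is $(u\delta/4)$-steep. Since $|m_\gamma'-m_{\gamma_+}'|\le\delta|x'|/\lambda^2$, Lemmas~\ref{lem:fit}(iii) and~\ref{lem:dom} give
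\[
|E\Rn(\theta_{\gamma,1})-E\Rn(\theta_{\gamma,0})|\le C\ell^2\int_0^1\delta(u\delta)^{-1/3}du+CE\eta_n\le C\ell^2\delta^{2/3}+o(\ell^2).
\]
Let $\Delta_n$ be the supremum of $|G_n(\theta)-EG_n(\theta)|$ over the functions $m_\gamma$, $\gamma\in I$, and the functions $\theta_{\gamma,1}$ at both ends. Now $\theta_{\gamma,0}$ is the midpoint of $m_\gamma$ and $\theta_{\gamma,1}$. By convexity of $\Rn$, uniformly in $\delta$,
\begin{equation}\label{reflect}
R_n(\gamma)-R_n(\gamma_+)\ge\Rn(\theta_{\gamma,0})-\Rn(\theta_{\gamma,1})\ge-C\ell^2\delta^{2/3}-o(\ell^2)-2\Delta_n .
\end{equation}

{\it Step 3: indices with $n\le N^{10}$.} All functions entering $\Delta_n$ are non-increasing. The residuals of their isotonic fits are bounded by $C\Xi_n$, so $G_n$ is $C\Xi_n$-Lipschitz in $\gamma$ along each of the three families. Take a grid of mesh $1/N$ in $\gamma$. Lemmas~\ref{lem:coupling} and~\ref{lem:fit}(ii) give, for $p\ge40$,
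\[
\|\Delta_n\|_p\le C_p\bigl(N^{1/p-29/40}+N^{-19/20}\bigr)\le C_pN^{-7/10}.
\]
Consequently $\|T_n+\ell^{-2}\Delta_n\|_p\le C_pN^{-1/30}\le C_pn^{-1/300}$ when $n\le N^{10}$. With $p=600$, the Borel--Cantelli lemma shows that $T_n+\ell^{-2}\Delta_n\to0$ almost surely along these indices. Since $|L_n-EL_n|\le2\ell^{-2}\Delta_n$ on $I$, Parts (i) and (iii) follow along them from \eqref{mean} and \eqref{reflect}. For Part (ii), we have $G_n(m)\ge0$, so Lemma~\ref{lem:fit}(i) gives
\[
R_n(\gamma)-R_n(\gamma_0)\ge-G_n(m_\gamma)\ge\dist^2(m_\gamma^{(n)},\M)-CT_n .
\]
The right side converges uniformly to $\dist^2(m_\gamma,\M)$. This function is continuous, and it is positive outside $I$ by Proposition~\ref{prop1}(i).

{\it Step 4: indices with $n>N^{10}$.} Sample the same path of $\varepsilon$ with a reference design of size $j$ and interval $j^{-9/10}$, and mark its quantities by a circle. Since $j=(N_j^\circ)^{10}$, Step 3 proves all the assertions for this design.

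Given $n>N^{10}$, take $j=\lceil N^{10}\rceil$, so that $N\le N_j^\circ\le N+N^{-9}$. Then $e_n(t)$ and $e_j^\circ(t)$ are values of $\varepsilon$ at times at most $3N^{-9}$ apart. The supremum norm and the $1/3$-H\"older constant of $\varepsilon$ on $[k,k+2]$ are integrable, with laws not depending on $k$. So they are $O(k)$ almost surely. It follows that, almost surely, $\Xi_j^\circ=O(N)$ and $\|e_n-e_j^\circ\|_\infty=O(N^{-2})$. Also $\sup_\gamma\|m_\gamma^{(n)}-m_\gamma^{(j)}\|=O(N^{-5})$. The distance to $\M$ is 1-Lipschitz, so
\[
\sup_\Gamma|R_n-R_j^\circ|=O(N^{-1})=o(\ell^2),\qquad T_n\le T_j^\circ+O(N^{-1}).
\]
Both sampling intervals tend to zero along these indices, so $\tau_n/\tau_j^\circ\to1$. All the assertions therefore carry over from the reference design.
\end{proof}

\begin{lemma}\label{lem:coupling}
On an extension of the probability space there are standard two-sided Wiener processes $B_n$ such that, for every $p<\infty$,
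\[
\|\Xi_n\|_p\le C_pN^{1/20},\qquad\|\eta_n\|_p\le C_pN^{-19/20},\qquad\|T_n\|_p\le C_pN^{-9/20}.
\]
\end{lemma}

\begin{proof}
The maximum of $k$ identically distributed non-negative variables with all moments finite has $p$-norm $O(k^{1/20})$. This gives the first bound. Let $r=e^{-\beta\rho_n}$ and $\varepsilon_0=\varepsilon(0)$. The variables $\xi_i=\varepsilon_i-r\varepsilon_{i-1}$ are independent centered normal with variance $\sigma^2(1-r^2)/(2\beta)$, and
\[
\mathsf C_n(t_k)=\frac{\xi_1+\cdots+\xi_k}{n(1-r)}+\frac{r(\varepsilon_0-\varepsilon_k)}{n(1-r)} .
\]
The first term is a Gaussian random walk with variance $\tau^2t_k$, so it can be written as $\tau B(t_k)$. The second is at most $C\Xi_n/N$ in absolute value. The largest oscillation of $\tau B$ over a cell has $p$-norm $O(\tau n^{-1/2+1/20})$, which is $O(N^{-19/20})$ because $n\ge N$. This proves the second bound. The third follows from $\|\mathsf C_n\|_\infty\le\eta_n+\tau\|B\|_\infty$ and the Cauchy--Schwarz inequality.
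\end{proof}

\begin{lemma}\label{lem:fit}
The following hold uniformly over functions $\theta$ with supremum norm and total variation bounded by a fixed constant.
\begin{enumerate}[(i)]
\item For $k=1,2$,
\[
\max_{\mu\in\M}\bigl\{2k\langle e_n,\mu-\theta^{(n)}\rangle-\|\mu-\theta^{(n)}\|^2\bigr\}\le CT_n-\dist^2(\theta^{(n)},\M).
\]
For $k=1$ the left side equals $G_n(\theta)$.
\item If $\theta$ is non-random and non-increasing, then $\|G_n(\theta)-EG_n(\theta)\|_p\le C_pN^{-29/40}$.
\item For every Lipschitz function $\phi$,
\[
\Bigl|\frac{d}{du}\Rn(\theta+u\phi)\Big|_{u=0}-2\int_0^1\D(\Theta+\tau B)\,\phi'\Bigr|\le C\eta_n\int_0^1|\phi'| .
\]
\end{enumerate}
Parts (i) and (iii) hold for each sample path, so there $\theta$ and $\phi$ may be random.
\end{lemma}

\begin{proof}
{\it Part (i)}: The maximizer $\hat\mu$ is the projection of $\theta^{(n)}+ke_n$ on $\M$. It is monotone and bounded by $C\Xi_n$. Summation by parts gives $|\langle e_n,\hat\mu-\theta^{(n)}\rangle|\le CT_n$. The identity for $k=1$ follows by expanding the square.

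{\it Part (ii)}: Take $k=1$. Since $\theta^{(n)}\in\M$, the projection inequality gives $\|\hat\mu-\theta^{(n)}\|^2\le\langle e_n,\hat\mu-\theta^{(n)}\rangle$, and so $\|\hat\mu-\theta^{(n)}\|^2\le G_n(\theta)$. The gradient of $G_n(\theta)$ with respect to $e_n$ is $2(\hat\mu-\theta^{(n)})$. Hence $X=G_n(\theta)^{1/2}$ is a 1-Lipschitz function of $e_n$. The covariance matrix of $(\varepsilon_i)$ has row sums, and therefore operator norm, at most $n\tau^2$. So $X$ is a $\tau$-Lipschitz function of a standard normal vector. For an independent copy $X'$, Gaussian concentration gives $\|X-X'\|_{2p}\le C_p\tau$. Using Part (i) and Lemma~\ref{lem:coupling},
\[
\|X^2-EX^2\|_p\le\|X-X'\|_{2p}\|X+X'\|_{2p}\le C_p\tau\|T_n\|_p^{1/2}\le C_pN^{-29/40}.
\]

{\it Part (iii)}: Let $F$ be the primitive of $\theta^{(n)}+e_n$, and let $\mathsf r=\theta^{(n)}+e_n-\hat\mu$. Then $\int_0^t\mathsf r=-\D F(t)$, which vanishes at $t=0$ and $t=1$. By summation by parts, the derivative equals
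\[
2\langle\mathsf r,\phi^{(n)}\rangle=2\sum_{k=0}^{n-1}\D F(t_k)[\phi(t_{k+1})-\phi(t_k)]=2\int_0^1\D F(\lfloor nt\rfloor/n)\,\phi'(t)\,dt .
\]
Since $|\mathsf r|\le C\Xi_n$, we have $|\D F(\lfloor nt\rfloor/n)-\D F(t)|\le C\Xi_n/n$. Also $\|F-\Theta-\tau B\|_\infty\le C\eta_n$. Now apply \eqref{lip}.
\end{proof}

The next lemma replaces the usual assumption that the slope is continuous and bounded away from zero. Its proof uses the covering argument behind the Hardy--Littlewood maximal inequality.

\begin{lemma}\label{lem:dom}
Let $w(t)=\inf_{u\in[0,1],\,u\ne t}\,(u-t)^{-1}\int_t^u|x'|$. Then $\int_0^1w^{-1/3}|x'|<\infty$. If $\theta$ is $r$-steep and $rw(t)>0$, then
\[
P_{\theta,t}(u)\le-rw(t)u^2/2,\qquad E\,\D(\Theta+\tau B)(t)\le C\ell^2\,(rw(t))^{-1/3}.
\]
\end{lemma}

\begin{proof}
The function $w$ is upper semicontinuous. Each point of $\{w<y\}$ lies in a relatively open interval $U\subset[0,1]$ with $\int_U|x'|<y|U|$. A compact subset of $\{w<y\}$ has a finite cover by such intervals in which no point is covered more than twice. Hence $\int_{\{w<y\}}|x'|\le2y$, and
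\[
\int_0^1w^{-1/3}|x'|=\int_0^\infty\Bigl(\int_{\{w<u^{-3}\}}|x'|\Bigr)du\le\int_0^1|x'|+\int_1^\infty2u^{-3}du<\infty .
\]
By \eqref{drop}, $\theta$ is non-increasing and $|\theta(y)-\theta(t)|\ge rw(t)|y-t|$. This gives the bound on $P_{\theta,t}$. Taking $b=0$ in \eqref{dual}, we bound \eqref{rescale} by $\sup_u[W_t(u)-rw(t)u^2/2]$. By Brownian scaling, this has the law of $(rw(t))^{-1/3}Y_1$, where $Y_1$ is the integrable variable in Lemma~\ref{lem:loc}.
\end{proof}

The following is a version of the localization used by \citet{KL} and \citet{LM}. Its exceptional event does not depend on the drift.

\begin{lemma}\label{lem:loc}
Fix $k,k'>0$. The variable $Y_k=\sup_u[W(u)-ku^2/2]$ has an exponentially decaying tail. For $H\ge1$ there is an event $\Omega_H$, with $\Pr(\Omega_H^c)\le Ce^{-cH}$, on which
\[
\D_U(W+P)(0)=\D_{[-H,H]}(W+P)(0)
\]
for all intervals $U\supset[-H,H]$ and all continuous $P$ on $U$ with $P(0)=0$, $P(u)\le-ku^2/2$ and $P(\pm1)\ge-k'$. Both sides always lie in $[0,Y_k]$.
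\end{lemma}

\begin{proof}
Let $F=W+P$ and $b_0=Y_k+k'+|W(1)|+|W(-1)|$. In \eqref{dual}, the choice $b=0$ gives at most $Y_k$. If $|b|>b_0$, the point $u=-\operatorname{sign}b$ gives more than $Y_k$. So both infima may be restricted to $|b|\le b_0$. Let
\[
\Omega_H=\{b_0\le kH/4\}\cap\{W(u)\le ku^2/4\text{ for all }|u|\ge H\}.
\]
On this event, $F(u)-bu\le0$ for $|u|\ge H$ and $|b|\le b_0$, so these $u$ do not affect the supremum.

For the probability bounds, recall that $\Pr(\sup_{u\ge0}[W(u)-bu]>y)=e^{-2by}$ for $b,y>0$. Apply this with $ku^2/2\ge|u|-1/(2k)$, and with $ku^2/4\ge k(H+|u|)/8$ for $|u|\ge H$.
\end{proof}

\begin{lemma}\label{lem:zeta}
For $s>0$ and $1\le H\le\infty$, let $\zeta_s^H(u)=\D_{[u-H,u+H]}F_s(u)$, where $F_s(y)=W(y)-sy^2/2$. Thus $\zeta=\zeta_1^\infty$.
\begin{enumerate}[(i)]
\item These processes are jointly stationary, and $\zeta_s^H(u)$ depends only on the increments of $W$ over $[u-H,u+H]$. The process $\zeta_s^\infty$ has the law of $u\mapsto s^{-1/3}\zeta(s^{2/3}u)$. For finite $H$, $|\zeta_s^H-\zeta_{s'}^H|\le H^2|s-s'|$.
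\item Uniformly in $H$ and in $s,s'$ from a compact subset of $(0,\infty)$, each moment of $\zeta_s^H(0)$ is bounded, and
\[
\|\zeta_s^H(0)-\zeta_s^\infty(0)\|_2\le Ce^{-cH},\qquad|\Cov(\zeta_s^H(0),\zeta_{s'}^H(u))|\le Ce^{-c|u|}.
\]
In particular, $s\mapsto\zeta_s^\infty(0)$ is continuous in mean square.
\item $0<\kappa_1,\kappa_2<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
A shifted parabola differs from the original by an affine function. This fact, Brownian scaling and \eqref{lip} give Part (i). The moment bound and the first inequality of Part (ii) follow from Lemma~\ref{lem:loc}. The covariance is zero if $|u|\ge2H$. If $2\le|u|<2H$, replacing $H$ by $|u|/2$ makes the two variables independent, at a cost of $Ce^{-c|u|}$. This proves Part (ii). It also shows that the two constants are finite and that $\kappa_2=\lim_{T\to\infty}T^{-1}\Var\int_0^T\zeta$.

It remains to prove $\kappa_2>0$, which implies $\kappa_1>0$ because $\zeta\ge0$. For $j=0,\ldots,q-1$, let $\Lambda_j$ be the symmetric tent function of height 1 on $[3j+1,3j+2]$, and let
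\[
\xi_j=W(3j+\tfrac32)-\tfrac12[W(3j+1)+W(3j+2)].
\]
By L\'evy's construction, the $\xi_j$ are independent centered normal with variance $1/4$, and are independent of $W^\circ=W-\sum_j\xi_j\Lambda_j$. Let $A_j$ be the event that $\xi_j\le0$ and that, on $[3j+1,3j+2]$, the function $W^\circ(u)-u^2/2$ lies below its chord from $3j$ to $3j+3$. These events have a common probability $p_0$, which is positive because Wiener measure has full support.

Let $\mathcal H$ be generated by $W^\circ$ and all the variables $1_{A_j}$ and $\xi_j1_{A_j^c}$. Replace $\xi_j$ by zero for every $j$ such that $A_j$ occurs. This raises $F_1$ only at points where it stays below one of its chords, so it leaves the majorant unchanged. The majorant is therefore $\mathcal H$-measurable. It follows that $\int_0^{3q}\zeta$ is an $\mathcal H$-measurable variable plus $\frac12\sum_j1_{A_j}|\xi_j|$. Given $\mathcal H$, the $|\xi_j|$ occurring in this sum are independent and half-normal. Hence $\Var\int_0^{3q}\zeta\ge\frac14qp_0\Var|\xi_0|$, and $\kappa_2>0$.
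\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
We work on the event on which Theorem~\ref{thm1} and \eqref{Tn} hold.

{\it Part (i)}: Let $\hat\gamma_n\to\gamma'$ along a subsequence. Since $L_n(\hat\gamma_n)\le0$, Theorem~\ref{thm1}(ii) gives $\gamma'\in I$. This suffices if $I$ is a single point. Otherwise, Parts (i) and (iii) of that theorem give $\liminf L_n(\hat\gamma_n)\ge L(\gamma')$ along the subsequence. For every $\gamma\in I$ we also have $L_n(\hat\gamma_n)\le L_n(\gamma)\to L(\gamma)$. So $\gamma'$ minimizes $L$, that is, $\gamma'\in I_*$.

{\it Part (ii)}: Suppose $(\gamma,\mu)$ fits at least as well as the true parameter, and let $\phi=\mu-m_\gamma^{(n)}$. Then $\|e_n-\phi\|^2\le\|e_n\|^2$. By Lemma~\ref{lem:fit}(i) with $k=2$, $\|\phi\|^2\le4\langle e_n,\phi\rangle-\|\phi\|^2\le CT_n$. Therefore
\begin{equation}\label{fit}
\|\mu-m_\gamma\|\le C\bigl(T_n^{1/2}+n^{-1/2}\bigr)\to0 .
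\end{equation}

{\it Part (iii)}: The first assertion follows from Parts (i) and (ii). Monotone functions converging in $L^2[0,1]$ to a continuous function converge uniformly on compact subsets of $(0,1)$, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
{\it Part (i)}: Write $\tilde m_n=\mathcal S\hat m_n$, where the matrix $\mathcal S$ is non-negative with row sums 1. We bound its column sums by a standard covering argument. Divide $(z_j-h,z_j+h)$ into four intervals of length $h/2$. If one of them contains $q$ design points, the denominator of the smoother at each of these points is at least $q\min_{|u|\le1/2}K(u)$. So the $j$th column sum is at most $4\max K/\min_{|u|\le1/2}K(u)$. By Jensen's inequality, $\mathcal S$ has bounded operator norm, and Theorem~\ref{thm2} gives $\|\tilde m_n-\mathcal Sm_{\gamma_*}^{(n)}\|\to0$.

Since $z^{-1}$ is uniformly continuous, $\mathcal S$ averages only over depths at distance $o(1)$. So $\mathcal Sm_{\gamma_*}^{(n)}\to m_{\gamma_*}$ uniformly, and the locally uniform convergence of $\hat m_n$ passes to $\tilde m_n$.

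{\it Part (ii)}: Let $\phi=(f_{\tilde\gamma_n}-f_{\gamma_*})^{(n)}$. Comparing the sums of squares at $\tilde\gamma_n$ and $\gamma_*$, and summing by parts, we get
\[
\|\phi\|^2\le2\langle e_n+m_{\gamma_*}^{(n)}-\tilde m_n,\phi\rangle\le C\bigl(T_n+\|m_{\gamma_*}^{(n)}-\tilde m_n\|\bigr)\to0 .
\]
The result follows because $\|\phi\|\ge\frac12|\tilde\gamma_n-\gamma_*|\,\|x^{(n)}\|$ and $\|x\|>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
Let $\mathcal N$ be a compact interval around $\gamma_*$ in the interior of $I$. For $\gamma\in\mathcal N$, Assumption~\ref{Asmooth}, \eqref{slope} and \eqref{steep} give $s_\gamma\ge\max(c|x'|,\,c-C|x'|)$. So there are constants with $0<k\le s_\gamma\le k'$ almost everywhere. By \eqref{slope}, $s_\gamma$ also satisfies the integral bound of Assumption~\ref{Asmooth}, uniformly in $\gamma$.

Take $H=(\log N)^2$, construct $\zeta_s^H$ from $W(u)=\ell^{-1/2}B(\ell u)$, and define
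\[
S_n(\gamma)=\int_0^1\zeta_{s_\gamma(t)}^H(t/\ell)\,a_\gamma(t)\,dt,\qquad Z_n(\gamma)=\ell^{-1/2}[S_n(\gamma)-ES_n(\gamma)].
\]

{\it Step 1: expansion of $R_n'$.} For $t\in[H\ell,1-H\ell]$,
\[
\sup_{|u|\le H}\bigl|P_{m_\gamma,t}(u)+s_\gamma(t)u^2/2\bigr|\le\frac H\ell\int_{-H\ell}^{H\ell}|s_\gamma(t+y)-s_\gamma(t)|\,dy .
\]
The integral of the right side over these $t$ is at most $CH^{2+\alpha}\ell^\alpha$. Let $Y_{k,t}$ and $\Omega_{H,t}$ be the objects of Lemma~\ref{lem:loc} for $W_t$. That lemma, \eqref{lip} and \eqref{rescale} give
\begin{align*}
&\sup_{\gamma\in\mathcal N}\Bigl|\ell^{-2}\int_0^1\D(M_\gamma+\tau B)\,a_\gamma-S_n(\gamma)\Bigr|\\
&\qquad\le CH^{2+\alpha}\ell^\alpha+C\int_0^1Y_{k,t}\bigl(1_{\Omega_{H,t}^c}+1_{\{t\notin[H\ell,1-H\ell]\}}\bigr)\,dt .
\end{align*}
The right side has mean $O(H^{2+\alpha}\ell^\alpha+e^{-cH}+H\ell)=o(\ell^{1/2})$. By Lemma~\ref{lem:zeta}, $ES_n(\gamma)=\frac32\kappa_1J'(\gamma)+O(e^{-cH})$. Also $E\eta_n=O(N^{-19/20})=o(\ell^{5/2})$. Therefore \eqref{score} yields, uniformly on $\mathcal N$,
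\begin{equation}\label{expand}
-\tfrac12\ell^{-2}R_n'(\gamma)=\tfrac32\kappa_1J'(\gamma)+\ell^{1/2}Z_n(\gamma)+o_P(\ell^{1/2}).
\end{equation}

{\it Step 2: normality of $Z_n(\gamma_*)$.} Write $s=s_{\gamma_*}$ and $a=a_{\gamma_*}$, and set $a=0$ and $s=k$ outside $[0,1]$. Then
\[
\Var Z_n(\gamma_*)=\int_{\mathbb R}\int_0^1a(t)a(t+\ell u)\Cov\bigl(\zeta_{s(t)}^H(0),\zeta_{s(t+\ell u)}^H(u)\bigr)\,dt\,du .
\]
For fixed $u$, the translates $a(\cdot+\ell u)$ and $s(\cdot+\ell u)$ converge in measure to $a$ and $s$. By Lemma~\ref{lem:zeta} and dominated convergence, the variance tends to
\[
\int_0^1a(t)^2\int_{\mathbb R}\Cov\bigl(\zeta_{s(t)}^\infty(0),\zeta_{s(t)}^\infty(u)\bigr)\,du\,dt=\kappa_2\int_0^1s^{-4/3}a^2>0 .
\]
Divide $[0,1]$ into intervals of length between $2H\ell$ and $4H\ell$. This writes $Z_n(\gamma_*)$ as a sum of $O(1/(H\ell))$ centered 1-dependent variables, each with 3-norm $O(H\ell^{1/2})$. Their third absolute moments add up to $O(H^2\ell^{1/2})=o(1)$. For a centered 1-dependent sum of variance 1, the Kolmogorov distance to the standard normal law is at most a universal constant times the sum of the third absolute moments \citep{CS}. So $Z_n(\gamma_*)$ is asymptotically normal, with mean zero and the variance displayed.

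{\it Step 3: oscillation of $Z_n$.} By Lemma~\ref{lem:zeta}, the integrand of $S_n(\gamma)-S_n(\gamma')$ has 2-norm at most $CH^2|\gamma-\gamma'|$. Its values at depths more than $2H\ell$ apart are independent. Hence $\|Z_n(\gamma)-Z_n(\gamma')\|_2\le CH^{5/2}|\gamma-\gamma'|$. The paths of $Z_n$ are continuous. Summing over dyadic partitions and using monotone convergence, we bound their expected total variation, and so
\begin{equation}\label{equi}
E\sup_{\gamma\in\mathcal N,\ |\gamma-\gamma_*|\le r}|Z_n(\gamma)-Z_n(\gamma_*)|\le CH^{5/2}r .
\end{equation}

{\it Step 4: conclusion.} By Theorem~\ref{thm2}, $\hat\gamma_n\to\gamma_*$. So eventually $R_n'(\hat\gamma_n)=0$, and $J'(\hat\gamma_n)=[J''(\gamma_*)+o(1)](\hat\gamma_n-\gamma_*)$. From \eqref{expand}, and \eqref{equi} with fixed $r$, we get $\hat\gamma_n-\gamma_*=O_P(\ell^{1/2}H^{5/2})$. Using \eqref{equi} again with $r=\ell^{1/4}$ gives $Z_n(\hat\gamma_n)=Z_n(\gamma_*)+o_P(1)$. Since $\ell^{1/2}=\tau^{1/3}$, \eqref{expand} now yields
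\[
\tau^{-1/3}(\hat\gamma_n-\gamma_*)=-\frac{2Z_n(\gamma_*)}{3\kappa_1J''(\gamma_*)}+o_P(1).
\]
By \eqref{fit} and Lemma~\ref{lem:coupling}, $\|\hat m_n-m_{\hat\gamma_n}\|=O_P(N^{-9/40})=o_P(\tau^{1/3})$. Finally, $m_\gamma-m_{\gamma_*}=-(\gamma-\gamma_*)v_{\gamma_*}+O((\gamma-\gamma_*)^2)$ uniformly on $[0,1]$. This gives the joint limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm5}]
The difference $f_\gamma-f_{\gamma_0}$ is a strictly increasing function of $x$ if $\gamma>\gamma_0$, and a strictly decreasing one if $\gamma<\gamma_0$. So for $\gamma\ne\gamma_0$, the function $m_\gamma$ fails to be non-increasing on some $U_j$. Thus $I=\{\gamma_0\}$, and $\hat\gamma_n\to\gamma_0$ by Theorem~\ref{thm2}. Write $v$, $a$ and $M$ for $v_{\gamma_0}$, $a_{\gamma_0}$ and $M_{\gamma_0}$.

{\it Step 1: the function $\Psi$.} By \eqref{lip}, $\Psi$ is finite and Lipschitz. Let $F$ be Lipschitz on $U=U_j$, and let $\mathsf r_F$ be $F'$ minus its projection on the non-increasing functions of $L^2(U)$. Then $\D_UF$ has derivative $-\mathsf r_F$ and vanishes at the ends of $U$, so $\int_U(\D_UF)a=\int_U\mathsf r_Fv$. Residuals of a convex projection satisfy
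\[
\int_U(\mathsf r_{F_1}-\mathsf r_{F_2})(F_1'-F_2')\ge\int_U(\mathsf r_{F_1}-\mathsf r_{F_2})^2 .
\]
Take $F_1=F-bV$ and $F_2=F-b'V$. Since $|U|\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{firm}
(b'-b)\int_U(\D_UF_1-\D_UF_2)\,a\ \ge\ \sup_U|\D_UF_1-\D_UF_2|^2 .
\end{equation}
By \eqref{lip}, this extends to every continuous $F$. With $F=W$, it shows that $\Psi$ is non-increasing.

Suppose $\Psi(b)=\Psi(b')$ with $b\ne b'$. By \eqref{firm}, the two gaps coincide on each $U_j$, so the two majorants differ by $(b'-b)V$. Both majorants are locally affine where the gap is positive. At an interior zero of the gap, $W$ has upper right Dini derivative less than $+\infty$. By the law of the iterated logarithm and Fubini's theorem, such points almost surely form a null set. Hence $a=V''=0$ almost everywhere on each $U_j$, contrary to the hypothesis. So $\Psi$ is strictly decreasing.

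By homogeneity and \eqref{lip}, $\Psi(b)/|b|\to\sum_j\int_{U_j}\D_{U_j}(\mp V)\,a$ as $b\to\pm\infty$. By hypothesis, $V$ is non-convex on some $U_j$ and non-concave on some $U_j$. So \eqref{firm}, with $F=0$, $b=0$ and $b'=\pm1$, shows that the limit is negative at $+\infty$ and positive at $-\infty$. Thus $\Psi(b)\to\mp\infty$, and $\Psi$ has a unique zero.

{\it Step 2: the limit of the gap.} For continuous $F$, we claim that $\D(M/\tau+F)(t)$ tends to $\D_{U_j}F(t)$ if $t\in U_j$, and to zero if $t$ lies in no $U_j$. This is the known directional derivative of the concave majorant \citep{CD,BM}, and we include the short argument.

For $u\le t\le u'$, let $c_F(u,u')$ be the value at $t$ of the chord of $F$ from $u$ to $u'$, minus $F(t)$, with $c_F(t,t)=0$. This function is continuous on $[0,t]\times[t,1]$, and $\D F(t)=\max c_F$. Since $c_M\le0$, compactness shows that $\max(c_M/\tau+c_F)$ tends to the maximum of $c_F$ over $\{c_M=0\}$. Now $c_M(u,u')=0$ exactly when $t\in\{u,u'\}$ or $M$ is affine on $[u,u']$. This proves the claim.

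Let $\Psi_n$ be $\Psi$ with $B_n$ in place of $W$. We have $\D(M/\tau+F)\le2\|F\|_\infty$, and the law of $B_n$ does not depend on $n$. By dominated convergence,
\begin{equation}\label{flat}
\int_0^1\D(M/\tau+B_n-bV)\,a=\Psi_n(b)+o_P(1).
\end{equation}
This is uniform over bounded sets of $b$, since the left side and $\Psi_n$ are Lipschitz in $b$ with a fixed constant.

{\it Step 3: conclusion.} Put $\hat b_n=(\hat\gamma_n-\gamma_0)/\tau$ and $\phi_n=\int_0^1v_{\gamma_0+u(\hat\gamma_n-\gamma_0)}\,du$. Then $m_{\hat\gamma_n}=m-\tau\hat b_n\phi_n$. Also $\phi_n\to v$ and $\phi_n'\to a$ in $L^\infty$. The function
\[
\chi_n(b)=\tau^{-2}[\Rn(m-\tau b\phi_n)-\Rn(m)]
\]
is convex, with $\chi_n(0)=0$ and $\chi_n(\hat b_n)\le0$. We have $\eta_n/\tau=o_P(1)$. So Lemma~\ref{lem:fit}(iii), \eqref{lip} and \eqref{flat} give $\chi_n'=-2\Psi_n+o_P(1)$ uniformly on bounded sets. By Step 1, for large $b_0$ and then large $n$, both $\chi_n(b_0)$ and $\chi_n(-b_0)$ are positive with probability arbitrarily close to 1. Convexity then forces $|\hat b_n|<b_0$. Thus $\hat b_n=O_P(1)$.

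Eventually $R_n'(\hat\gamma_n)=0$. Dividing \eqref{score} by $\tau$ and using \eqref{lip} and \eqref{flat}, we get $\Psi_n(\hat b_n)=o_P(1)$. Let $b_n$ be the zero of $\Psi_n$, which has the law of $b_*$. If $|\hat b_n-b_n|>\delta$, then $|\Psi_n(\hat b_n)|\ge\min_\pm|\Psi_n(b_n\pm\delta)|$. This minimum is almost surely positive, and its law does not depend on $n$. Hence $\hat b_n-b_n\to0$ in probability, which proves the theorem.
\end{proof}

\end{document}
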